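# Topology of Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth program synthesis replaces the finite set of Turing machines of a given size computing a function by a space of noisy codes. We ask when one program can be deformed into another inside this space, and study its homotopy type when spare states and symbols are plentiful. For the staged universal machine of Clift, Murfet and Wallbridge, no deformation changes the execution trace. Yet for any one target function, every connected finite complex occurs up to homotopy as a component once the timeout is long enough. For two neighbouring relaxations with the same classical solutions we determine the limiting homotopy type completely: it is a finite set indexed by head movements in one case, and a point in the other.

## 1 Introduction

A function is computed by many programs, and it is notoriously hard to say which of them are the same algorithm (Blass et al., 2009). Smooth program synthesis suggests a test. Clift, Murfet and Wallbridge (2021), henceforth CMW, place the codes of Turing machines at the vertices of a polytope $W$ of noisy codes, and associate to a target function the set $W_0\subseteq W$ where the loss vanishes. Two programs for the function are then two points of a space, and we may ask whether a path joins them. Such a path rewrites one program into the other without ever making a mistake.

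What is known about $W_0$ is mostly local. CMW show that for a deterministic problem it is semi-algebraic and lies in the boundary of $W$. Murfet and Troiani (2025) relate the Taylor series of the loss at a program to error syndromes, and Snikkers et al. (2026) detect algorithmic structure by probing the loss near a program. In a discrete setting, Myrisiotis (2026) proves disconnectedness results for Hamming graphs of programs printing a given string. We know of no earlier study of the components or homotopy type of $W_0$.

Experience with neural networks suggests an answer. There, spare capacity tends to connect the solutions (Freeman and Bruna, 2017; Kuditipudi et al., 2019), and one extra neuron per layer suffices to connect those that differ by a renaming of neurons (Şimşek et al., 2021). We show that the model of CMW behaves in the opposite way. We trace this to two features of its propagation of uncertainty, and compute what happens as each is removed.

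### 1.1 Contributions

We compare three relaxations. The *staged* relaxation is the one CMW define and implement. The *multilinear* relaxation applies their naive Bayesian rule to the simulated machine itself. The *sampled* relaxation is the ordinary random process they use as an informal description. All three have the same classical solutions. With unlimited spare states and symbols we find the following.

| Relaxation | Invariant under deformation | Homotopy type of the solution set |
|---|---|---|
| staged | the execution trace | components of every connected finite type, as the timeout grows |
| multilinear | the head movements, until the input read determines the output | an explicit finite set |
| sampled | only the function | a point |

- We prove that the staged relaxation is rigid. Adding states never merges components, and programs with different state sequences are separated by a loss barrier bounded below independently of the size of $W$ (Theorem 3.2).
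- We show that its components are nevertheless topologically arbitrary, even for a fixed target function (Theorem 3.3). Deciding whether two programs lie in one component is PSPACE-complete (Corollary 3.4).
- We determine the limiting homotopy types for the other two relaxations (Theorems 4.2 and 4.4).
- We show that the limit is necessary, and give an example where $W_0$ is a wedge of spheres whose dimension is the number of spare states (Section 5).

## 2 Preliminaries

**Codes.** Let $\Sigma$ be an alphabet with blank $\square$, and $Q$ a set of states with initial state $\mathrm{init}$. The space of noisy codes is
$$W=\prod_{j\in\Sigma\times Q}\Delta\Sigma\times\Delta Q\times\Delta\{-1,0,1\}.$$
A code assigns to each *tuple* $j=(\sigma,s)$ three *entries* $a_j,b_j,c_j$, the distributions of the written symbol, the next state and the move. A distribution is *certain* if it is a point mass. A face of $W$ is specified by a nonempty set of allowed values for each entry. The vertices are the classical Turing machines.

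**Synthesis problems.** Fix an input alphabet $\Gamma\subseteq\Sigma\setminus\{\square\}$, integers $t\ge n\ge2$, a nonconstant function $f:\Gamma^n\to Q\setminus\{\mathrm{init}\}$, and a distribution $q$ of full support on $\Gamma^n$. The input occupies cells $1,\dots,n$ and the head starts on cell $1$. A relaxation provides a distribution $p(\cdot\,|x,w)$ for the state at time $t$. The loss and the solution set are
$$K(w)=-\sum_x q(x)\log p(f(x)|x,w),\qquad W_0=K^{-1}(0).$$

**Three relaxations.** The first two follow the naive probability of Clift and Murfet (2018). They maintain a distribution $S$ for the state and a distribution $Y_u$ for the cell at offset $u$ from the head. Put $\lambda_{(\sigma,s)}=Y_0(\sigma)S(s)$. One step is
$$A=\sum_j\mu_ja_j+\mu_*Y_0,\qquad S'=\sum_j\mu_jb_j+\mu_*S,\qquad C=\sum_j\mu_jc_j+\mu_*\delta_0,$$
$$Y'_u=\sum_d C(d)\,\tilde Y_{u+d},\tag{1}$$
where $\tilde Y$ is $Y$ with $Y_0$ replaced by $A$.

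In the *staged* relaxation (CMW, Appendix I) the tuples are ordered as on the description tape, and
$$\mu_j=\lambda_j\prod_{l>j}(1-\lambda_l),\qquad \mu_*=\prod_l(1-\lambda_l).$$
Here $\mu_*$ is the naive probability that no tuple matches, in which case the universal machine does nothing. Note that $\mu_j>0$ if and only if $\lambda_j>0$, and that $\mu_*>0$ if and only if $S$ or $Y_0$ is uncertain.

In the *multilinear* relaxation $\mu_j=\lambda_j$ and $\mu_*=0$. This is the rule of CMW, Appendix H, with a noisy transition function. Universal machines designed to preserve the naive relaxation of the machine they simulate are studied by Xu (2021).

In the *sampled* relaxation the machine is a Markov chain on classical configurations, drawing independently from $a_j,b_j,c_j$ whenever it executes $j$. A *run* is a trajectory of positive probability.

We write $W_0^{\rm st},W_0^{\rm ml},W_0^{\rm sa}$ for the three solution sets. A tuple is *used* by $w$ if it has positive weight at some time $i<t$ on some input. Changing unused tuples does not change the computation.

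**Lemma 2.1.** *Each solution set is a union of faces of $W$, and is independent of $q$ and of the order of the tuples. The three sets have the same vertices, and $W_0^{\rm st}\subseteq W_0^{\rm ml}\subseteq W_0^{\rm sa}$.*

*Proof.* By induction on time, the supports of all distributions depend only on the supports of the entries of $w$, and do so monotonically. Being a solution means that the final support is $\{f(x)\}$, which gives the first claim. The same induction shows that the staged supports contain the multilinear ones, and that these contain every configuration of a sampled run. At a vertex all three computations are classical. ∎

**Enlargement.** When states or symbols are added, we extend a code by making each new tuple idle: $(\sigma,s)\mapsto(\sigma,s,0)$. The old solution set becomes a subcomplex of the new one. The *stable solution set* is the union of these complexes as $|\Sigma|,|Q|\to\infty$ with $f$ and $t$ fixed, given the CW topology.

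## 3 Programs as Components

This section concerns the staged relaxation.

**Definition 3.1 (Trace).** Let a classical solution pass through states $s_0,\dots,s_t$ on input $x$, scanning $\sigma_i$ at time $i$. Its *decision time* $h(x)$ is the least $h$ with $s_h=\dots=s_t$. Its *trace* is the family of sequences $(\sigma_i,s_i)_{i<h(x)}$, one for each $x$.

**Theorem 3.2 (Rigidity).** *Let $\mathcal C$ be a component of $W_0^{\rm st}$.*

1. *All classical solutions in $\mathcal C$ have the same trace. Every $w\in\mathcal C$ follows that trace with certainty, and is then in state $f(x)$ up to time $t$.*
2. *If states are added, the component containing $\mathcal C$ deformation retracts onto $\mathcal C$.*
3. *If two classical solutions are in different states at time $i$ on input $x$, then every path between them in $W$ contains a point where*
$$K\ \ge\ 4\,q(x)\,8^{-2^{t-i}}.$$

We prove this in Appendix A. Even renaming an intermediate state that the program visits moves it to a different component. The bound in (3) is very small when $t-i$ is large, but it does not involve $\Sigma$ or $Q$, so no amount of spare capacity removes the barrier. This supports, in a precise sense, the view of programs as phases proposed by CMW.

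One might now expect each component to be a face, obtained from a classical solution by freeing its irrelevant entries. In fact nothing constrains its homotopy type.

**Theorem 3.3 (Universality).** *Fix $f$, and let $D$ be a nonempty finite simplicial complex. There is $t_0$ such that, for each $t\ge t_0$ and all sufficiently large $\Sigma$ and $Q$, some union of components of $W_0^{\rm st}$ is homeomorphic to $|D|\times\Pi$, where $\Pi$ is a product of simplices. Further enlargement changes only $\Pi$. In particular, if $D$ is connected then it is homotopy equivalent to a component of the stable solution set.*

The construction, in Appendix B, realises the cubical complex of satisfying assignments of a Boolean formula. The graph of this complex was studied by Gopalan et al. (2009) and its topology by Schnider and Weber (2024). The difficulty here is that the synthesis problem is fixed in advance, so it cannot be used to impose the formula. We make the program impose the formula on itself, by rehearsing its own instructions before it begins.

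**Corollary 3.4.** *Given the table of $f$, the timeout in unary, and two classical solutions, it is PSPACE-complete to decide whether they lie in the same component of $W_0^{\rm st}$.*

**Remark 3.5.** The proofs in this section work for any nonempty finite set of nonempty inputs over $\Gamma$, with $n$ the maximal length, and they allow $\mathrm{init}$ to be an output. So Theorem 3.3 applies to the problems `detectA` and `parityCheck` of CMW.

## 4 Stable Solution Sets

The rigidity of states comes from the term $\mu_*$. The multilinear relaxation omits this term, but an obstruction remains. An uncertain move in (1) mixes *every* cell with its neighbours, including input cells that have not yet been read.

Call a word $u\in\Gamma^{\le n}$ *decisive* if $f$ is constant on the inputs beginning with $u$, and write $f(u)$ for this value. Let $e(x)\ge1$ be the length of the shortest decisive prefix of $x$.

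**Definition 4.1 (Schedule).** A *schedule* $\gamma$ assigns to each input $x$ a walk $\gamma_x(0),\dots,\gamma_x(\tau_x)$ in $\mathbb Z$, with steps in $\{-1,0,1\}$, subject to two conditions.

1. The walk starts at $1$ and first reaches $e(x)$ at time $\tau_x\le t-1$.
2. If $i<\tau_x$ and $x'$ agrees with $x$ on the input cells among $\gamma_x(0),\dots,\gamma_x(i)$, then $\gamma_{x'}$ agrees with $\gamma_x$ up to time $i+1$.

There are finitely many schedules, and they depend only on $f$ and $t$.

**Theorem 4.2.** *The head of every $w\in W_0^{\rm ml}$ follows a schedule with certainty. The resulting map from the stable multilinear solution set to the discrete set of schedules is a homotopy equivalence.*

Thus two programs can be joined after some enlargement if and only if they have the same schedule. What they write, which states they use, and what they do after reading a decisive prefix are all immaterial.

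**Example 4.3.** Let $f$ be the parity of the number of $A$'s in a word of $\{A,B\}^n$. For $t=n$ there is one schedule. For $t=n+1$ the head may pause once, at a place depending on what it has read. Conditioning on the first letter shows that the number of schedules satisfies $N_n=(1+N_{n-1})^2$ with $N_1=1$. For $n=2,3,4$ the stable solution set therefore has $4$, $25$ and $676$ components, all contractible.

The sampled relaxation keeps the correlations between cells, and then no obstruction is left.

**Theorem 4.4.** *The stable sampled solution set is contractible.*

Both theorems are proved in Appendix C. The homotopies adapt two devices from neural networks: splitting a unit into copies (Fukumizu and Amari, 2000; Şimşek et al., 2021), and building a second solution in unused parameters before switching to it (Kuditipudi et al., 2019).

## 5 Finitely Many States

Call a state *hidden* if it is neither $\mathrm{init}$ nor a value of $f$. The next result, proved in Appendix D, shows why Section 4 needs a limit.

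**Proposition 5.1.** *Suppose there is no classical solution over $\Sigma$ with at most one hidden state. Then for every finite $Q$, the space $W_0^{\rm sa}$ and each schedule class in $W_0^{\rm ml}$ have even Euler characteristic. None of them is contractible.*

**Example 5.2 (Equality).** Let $|\Gamma|=m\ge3$, $n=t=2$ and $|Q|=M\ge m+1$. Let $f(\alpha\beta)$ be accept if $\alpha=\beta$ and reject otherwise.

In all three relaxations the first move of a solution is certainly $+1$, since a sampled run starting otherwise never scans $\beta$. Let $B_\alpha$ be the support of $b_{(\alpha,\mathrm{init})}$. In the multilinear and sampled cases, the remaining condition is that $b_{(\beta,s)}=\delta_{f(\alpha\beta)}$ for all $\alpha,\beta\in\Gamma$ and $s\in B_\alpha$. Hence the $B_\alpha$ are disjoint. None contains $\mathrm{init}$, since this would force $B_\beta=\{\text{reject}\}$ for every $\beta\neq\alpha$.

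So $w\mapsto(b_{(\alpha,\mathrm{init})})_\alpha$ maps $W_0$ onto the space of $m$-tuples of distributions with disjoint supports on $M-1$ points. The fibres are convex, so this map of compact polyhedra is a homotopy equivalence (Smale, 1957). Its target is the graph homomorphism complex $\mathrm{Hom}(K_m,K_{M-1})$, which is homotopy equivalent to a wedge of spheres of dimension $M-1-m$ (Babson and Kozlov, 2006). Therefore
$$W_0^{\rm ml}=W_0^{\rm sa}\simeq\bigvee S^{\,M-(m+1)}.$$
The smallest solution has $m+1$ states, so the dimension counts the spare states.

In the staged case each $B_\alpha$ is a singleton, and $W_0^{\rm st}$ is a disjoint union of $(M-1)!/(M-1-m)!$ faces. For $m=3$ and $M=5$ it has the homotopy type of $24$ points, while the other two have that of a wedge of $13$ circles.

## 6 Discussion

Connectedness in $W_0$ does give a notion of "the same algorithm", but the notion belongs to the relaxation. The staged machine distinguishes at least as finely as execution traces. In the stable limit the multilinear relaxation distinguishes exactly the schedules, and the sampled relaxation only the function. It is well known that naive and ordinary probability differ (Clift and Murfet, 2018). Our results show that the difference governs the global shape of the solution set and survives unlimited overparametrisation.

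The contractions in Section 4 may use a number of states exponential in $n$, and we do not know how few suffice. We also do not know whether the barrier in Theorem 3.2 is sharp.

## A Rigidity: Proofs

Put $\eta(S)=1-\max_sS(s)$.

**Lemma A.1.** *In the staged relaxation $\eta(S')\ge\eta(S)^2/4$.*

*Proof.* The largest $\lambda_j$ is at most $1-\eta(S)$. The others are at most $1/2$ and sum to at most $1$. Since $1-\lambda\ge4^{-\lambda}$ on $[0,1/2]$, we get $\mu_*\ge\eta(S)/4$. As $S'\ge\mu_*S$ coordinatewise, every state $s$ satisfies
$$1-S'(s)\ge\mu_*(1-S(s))\ge\mu_*\eta(S).\qquad∎$$

**Lemma A.2.** *For $w\in W_0^{\rm st}$ the state is certain at all times $i\le t$. If the scanned symbol is uncertain at time $i$, the state is constant from time $i$ to time $t$.*

*Proof.* The first claim follows from Lemma A.1, as $\eta=0$ at time $t$. Suppose $Y_0$ is uncertain at time $i<t$, so that $\mu_*>0$. Since $S'\ge\mu_*S$ and both are certain, $S'=S$. Moreover $Y_0'\ge C(0)A\ge\mu_*^2Y_0$, so $Y_0'$ is again uncertain. The claim follows by induction. ∎

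*Proof of Theorem 3.2.* (1) The state distribution at time $i$ on input $x$ is continuous in $w$. By Lemma A.2 it takes finitely many values on $\mathcal C$, so it is constant there. Hence $h(x)$ is defined and constant on $\mathcal C$. For $i<h(x)$ the scanned symbol is certain by Lemma A.2, so it too is constant on $\mathcal C$. By Lemma 2.1, $\mathcal C$ contains a classical solution.

(2) Let $\mathcal C'$ be the enlarged component. By (1) its computations occupy only old states. So each tuple used by $w\in\mathcal C'$ is old, and its next-state entry is a point mass at an old state.

Define $r(w)$ by making the new tuples idle and, in the old tuples, transferring all probability on new states to $\mathrm{init}$. This changes only unused tuples, so the segment from $w$ to $r(w)$ lies in $\mathcal C'$. The set $r(\mathcal C')$ is a connected subset of the old solution set containing $\mathcal C$, so it equals $\mathcal C$. Since $r$ fixes $\mathcal C$, the segments give the deformation retraction.

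(3) At some point of the path, the state occupied by the first solution at time $i$ has probability $1/2$. There $\eta/4=1/8$ at time $i$. By Lemma A.1, $\eta/4\ge8^{-2^{t-i}}$ at time $t$. Finally $-\log p(f(x)|x,w)\ge1-p(f(x)|x,w)\ge\eta$. ∎

## B Universality: Proofs

**Blind runs.** Fix an input $x$ and tuples $j_i=(\sigma_i,s_i)$ for $0\le i<t$, with $s_0=\mathrm{init}$. Put $s_t=f(x)$, and suppose $b_{j_i}=\delta_{s_{i+1}}$ for all $i$. A *blind run* chooses for each $i$ a symbol in the support of $a_{j_i}$ and a move in the support of $c_{j_i}$. It performs these actions on the classical input tape, ignoring what it scans.

**Lemma B.1.** *The staged computation follows $(j_i)_{i<t}$ with certainty if and only if every blind run scans $\sigma_i$ at time $i$, for all $i<t$.*

*Proof.* Suppose the sequence is followed with certainty before time $i$. Then $\mu_{j_k}=1$ at each time $k<i$. By (1), at time $i$ the state is $s_i$, and $Y_u$ is the law of the cell at offset $u$ in a blind run with independent random choices. So $Y_0=\delta_{\sigma_i}$ exactly when all blind runs scan $\sigma_i$. Both implications follow by induction. ∎

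**Clauses.** A *clause* on variables $1,\dots,k$ is a pair $(V,\epsilon)$ with $\emptyset\ne V\subseteq\{1,\dots,k\}$ and $\epsilon=\pm1$. Given $L$ clauses in which every variable occurs, put
$$Z=\{\theta\in[-1,1]^k:\text{ each clause }(V,\epsilon)\text{ has some }v\in V\text{ with }\theta_v=-\epsilon\}.$$
This is a union of faces of the cube.

If $D$ has vertices $1,\dots,k$, take a clause $(V,+1)$ for each non-face $V$, together with the clause $(\{1,\dots,k\},-1)$. In coordinates $y_v=(1+\theta_v)/2$ we get
$$Z=\{y\in[0,1]^k:\operatorname{supp}y\in D,\ \max_v y_v=1\},$$
which $y\mapsto y/\sum_v y_v$ maps homeomorphically onto $|D|$. So it suffices to realise $Z$.

We describe a program consisting of a prologue and a body. All auxiliary symbols and states are new. Unless specified otherwise, each step has a state of its own, and only the tuple for the symbol expected at that step is prescribed.

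**The body.** All moves of the body are $\pm1$. It starts on cell $1$, which holds a *marker* $\hat x_1$, a new copy of the first input letter. Put $\rho_\ell=(L+2-\ell)(2k+1)$. The body moves right to cell $n+\rho_1+1$, writing blanks and recording the input in its state.

On one chosen input it then tests the clauses in turn, as described below. On every other input it moves right for the same number of steps. One last step, from a new state, enters $f(x)$.

For each variable $v$ there is a state $p_v$ and a *variable tuple*
$$(\ast,p_v)\mapsto(\ast,p_v,\pm1),$$
whose move is a distribution on $\{-1,1\}$ with mean $\theta_v$. All other prescribed tuples of the body are called *fixed*.

Before test $\ell$, the cells within distance $\rho=\rho_\ell$ of the head have known contents, independent of the moves chosen in earlier successful tests. This holds for $\ell=1$, when they are blank. Number these cells from $-\rho$ to $\rho$. Let the clause be $(\{v_1,\dots,v_m\},+1)$. For $\epsilon=-1$, reflect the pattern and all the fixed moves below. The test has three parts.

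1. Sweep to $-\rho$, then to $\rho$, then back to $\rho-2m$, arriving in state $p_{v_1}$. Leave $\square$ on cell $\rho$, the symbol $\ast$ on the other cells of the same parity, and a new symbol $g_\ell$ on the remaining cells.
2. Alternate the variable tuples with the fixed tuples $(g_\ell,p_{v_i})\mapsto(g_\ell,p_{v_{i+1}},+1)$. Here $p_{v_{m+1}}$ means the first state of part 3.
3. Take $\rho$ steps left, expecting and rewriting $\ast,g_\ell,\ast,\dots$.

Each pair of steps in part 2 advances the head by $2$ if the variable tuple moves right, and by $0$ otherwise. So the scanned symbols are the expected ones unless all $m$ variable tuples move right, in which case part 3 begins on $\square$.

After a successful test the head is on an even cell in $[-2k,-2]$. The cells within distance $\rho-2k-1=\rho_{\ell+1}$ of it carry the alternating pattern with known phase, as the next test requires. The windows are nested, so the body never visits a cell $\le0$.

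Every symbol written by a variable tuple in a successful test is scanned again when $\ast$ is expected. This happens two steps later if the tuple moved left, and during part 3 if it moved right.

**The prologue.** The first step replaces $x_1$ by $\hat x_1$ and moves left. The rest of the prologue is independent of $x$. The head walks to cell $-5$, writing blanks. There it *rehearses* each fixed tuple $j:(\sigma,s)\mapsto(\sigma',s',d)$ of the body, using a new symbol $r_j$ and five steps.

1. Write $\square$ and move by $d$.
2. Write $r_j$ and move by $-d$.
3. Write $\sigma$, stay, and enter state $s$.
4. Execute $j$.
5. Scanning $r_j$ in state $s'$, write $\square$, move by $-d$, and resume the prologue.

The following step scans the symbol $\sigma'$ written by $j$. Since $r_j$ is new, step 5 conflicts with no other instruction.

After the rehearsals the head waits on cell $-5$. It then walks back to cell $1$, writing blanks, and starts the body. Let $t_0$ be the total running time with no waiting. For $t\ge t_0$, choose the wait so that the total is $t$. The decision time is then $t$ on every input.

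*Proof of Theorem 3.3.* Let $Z'$ be the set of codes which agree with this description and have $\theta\in Z$, with two kinds of entry left free:

- all entries of tuples that were not prescribed;
- the write entries of the steps that leave a cell $\le0$ for the last time.

Entries of the second kind belong to tuples executed nowhere else, and what they write is never scanned. So $Z'\cong Z\times\Pi$ for a product of simplices $\Pi$, and $Z'$ is a union of faces. For $\theta\in Z$ every blind run passes every test. Hence $Z'\subseteq W_0^{\rm st}$ by Lemma B.1.

Let $\Phi$ be a face of $W_0^{\rm st}$ meeting $Z'$. It contains a vertex $P$ of $Z'$. Take $w$ in the relative interior of $\Phi$. By Theorem 3.2, $w$ follows the trace of $P$ with certainty. So its next-state entries are as prescribed, and all its blind runs scan the expected symbols. We first consider blind runs that differ from the run of $P$ in a single choice.

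*Moves made in the prologue are certain.* Suppose one such move $d$ is replaced by $d'\neq d$. When the body starts, the head is on cell $1+d'-d\in\{-1,0,2,3\}$. This blind run has written markers only on cell $1$ and within distance $2$ of cell $-5$. So it does not scan the expected marker, a contradiction. This argument covers every fixed tuple of the body, since each is rehearsed.

*Prescribed writes are certain.* Each write entry that is not free produces, at some time in a run of $P$, a symbol that is later scanned. For fixed tuples of the body this happens in the rehearsal, and for variable tuples it was noted above. Changing that one write changes a scanned symbol.

*Variable tuples do not stay.* A blind run that writes $\ast$ and stays scans $\ast$ where $g_\ell$ is expected.

So the variable moves of $w$ define a point $\theta\in[-1,1]^k$. Suppose a clause $(V,\epsilon)$ has $\theta_v\ne-\epsilon$ for all $v\in V$. Then a blind run can follow $P$ up to that test and choose the move $\epsilon$ at each variable tuple in it. This run fails the test, a contradiction. Hence $\theta\in Z$ and $w\in Z'$.

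Thus every face of $W_0^{\rm st}$ meeting $Z'$ lies in $Z'$, so $Z'$ is a union of components. The argument holds for all larger $\Sigma$ and $Q$, and enlargement affects only the free entries. ∎

*Proof of Corollary 3.4.* Two vertices lie in the same component exactly when a path of edges of $W_0^{\rm st}$ joins them. An edge can be tested in polynomial time by propagating supports. So the problem is in PSPACE by Savitch's theorem.

Gopalan et al. (2009) prove that deciding whether two satisfying assignments are joined by single flips through satisfying assignments is PSPACE-complete for every finite set of relations that is not *tight*. Tight means that the relations are all componentwise bijunctive, all OR-free, or all NAND-free. The pair $x\vee y\vee z$, $\neg x\vee\neg y\vee\neg z$ is not tight: the first is neither componentwise bijunctive nor OR-free, and the second is not NAND-free.

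After removing constants and repeated variables, formulas in these relations are systems of clauses in our sense, and their flip graph is the $1$-skeleton of $Z$. For fixed $f$ our construction takes polynomial time. ∎

## C Stable Solution Sets: Proofs

**Lifts.** Let $\pi$ retract enlarged sets of symbols and states onto the old ones. A code $w'$ *lifts* $w$ if the entries of each tuple $j'$ push forward under $\pi$ to the entries of $\pi(j')$ in $w$. The lifts of $w$ form a convex set.

In the multilinear and sampled relaxations, the computation of a lift pushes forward to the computation of $w$. For the former this follows from (1), since $\lambda$ pushes forward to $\lambda$. For the latter it holds for each transition of the Markov chain.

We will move along segments of two kinds: those that change only unused tuples, and those that join two lifts. All endpoints will depend continuously on $w$, so the segments form homotopies.

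Both proofs begin with the same move. Add a state $\mathrm{init}'$ with $\pi(\mathrm{init}')=\mathrm{init}$. Change its unused tuples to copies of those of $\mathrm{init}$. Then move to the lift in which every transition into $\mathrm{init}$ goes to $\mathrm{init}'$ instead. Since $\mathrm{init}$ is not a value of $f$, these lifts are all solutions. We call the result *clean*: it occupies $\mathrm{init}$ only at time $0$. Write $Q_1=Q\cup\{\mathrm{init}'\}$.

**Lemma C.1.** *Every $w\in W_0^{\rm ml}$ follows a schedule with certainty, and the schedule is locally constant in $w$.*

*Proof.* Say that two computations of $w$ *overlap* at a given time if their state supports meet and their supports meet at every offset $u$. Overlap persists: choose a common configuration and apply to it one instruction in the support of $w$. So computations on inputs with different values of $f$ never overlap.

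Let $i<t$. Suppose that on input $x$ all moves before time $i$ are certain, and that the rightmost cell visited up to time $i$ is $m<e(x)$. Since $f$ is not constant on the extensions of $x_1\cdots x_m$, there are two extensions $x',x''$ with $f(x')\ne f(x'')$ that differ in exactly one cell. The computations on $x,x',x''$ have the same $A,S',C$ at every step up to and including step $i$. At that step, the tapes $\tilde Y$ for $x'$ and $x''$ differ in only one cell.

Suppose $C$ has two moves $d\neq d'$ in its support. For each $u$, at least one of $\tilde Y_{u+d}$ and $\tilde Y_{u+d'}$ is the same for $x'$ and $x''$. So these computations overlap at time $i+1$, which is impossible. Thus the move at step $i$ is certain. Also $i\ne t-1$, since otherwise $x'$ and $x''$ would have the same final state.

By induction the head moves with certainty until it reaches $e(x)$, and it does so by time $t-1$. Condition 2 of Definition 4.1 holds because unvisited cells have had no influence. Local constancy follows by induction on time, since $C$ is continuous in $w$ and there are only three certain moves. ∎

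*Proof of Theorem 4.2.* Fix a schedule $\gamma$. We construct an enlargement containing a nonempty face $F_\gamma$ of solutions with schedule $\gamma$. We then show that the inclusion of the old class of $\gamma$ is homotopic, through solutions, to a map into $F_\gamma$.

This suffices. Faces are convex, and every compact subset of the stable solution set lies in a finite stage. So the stable class of $\gamma$ is nonempty and has trivial homotopy groups, and it is contractible by Whitehead's theorem.

*The nodes of the schedule.* Let $u_i(x)$ be the prefix of $x$ of length $\max\{\gamma_x(k):k<i,\ k\le\tau_x\}$, with $u_0(x)$ empty. Call $\nu_i(x)=(i,u_i(x))$ a *node*. Call it *open* if $u_i(x)$ is not decisive, which happens exactly when $i\le\tau_x$. By condition 2, an open node determines the walk up to time $i$. In particular it determines the head position at time $i$ and, for $i\geq1$, the move leading there.

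For a node $\nu=(i,u)$ with $i<t$, put $\nu\cdot\sigma=(i+1,u\sigma)$ if $\nu$ is open and its head position is $|u|+1$. In this case a symbol outside $\Gamma$ is treated as some fixed letter of $\Gamma$. Otherwise put $\nu\cdot\sigma=(i+1,u)$.

If the head has followed $\gamma_x$ with certainty up to time $\min(i,\tau_x)$, then
$$\nu_i(x)\cdot\sigma=\nu_{i+1}(x)\quad\text{for every }\sigma\text{ in the support of }Y_0\text{ at time }i.\tag{2}$$
Indeed $\sigma$ matters only on a first visit to an input cell at a time $i\le\tau_x$, and then it is certain.

*The face.* For each node $\nu$ at a time in $\{1,\dots,t-1\}$, add the states $Q_\nu=Q_1\times\{\nu\}$. Put $Q_\nu=\{\mathrm{init}\}$ for the node at time $0$, and $Q_\nu=\{f(u)\}$ for $\nu=(t,u)$. The face $F_\gamma$ is defined by two conditions, for all nodes $\nu$ before time $t$, all $s\in Q_\nu$ and all $\sigma$:

- $b_{(\sigma,s)}$ is supported on $Q_{\nu\cdot\sigma}$;
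- if $\nu\cdot\sigma$ is open, then $c_{(\sigma,s)}$ is the point mass at the move leading to it.

By induction and (2), every code in $F_\gamma$ follows $\gamma$ and has its state in $Q_{\nu_i(x)}$ at time $i$. So it is a solution.

*The homotopy.* Take $w$ with schedule $\gamma$, and make it clean. Then proceed in three stages.

First, give each unused tuple $(\sigma,(s,\nu))$ the write and move of $(\sigma,s)$. Give it the next-state entry $b_{(\sigma,s)}\otimes\delta_{\nu\cdot\sigma}$, or simply $b_{(\sigma,s)}$ if $\nu$ is at time $t-1$. The result is a lift along $\pi(s,\nu)=s$.

Second, move each $b_{(\sigma,\mathrm{init})}$ linearly to $b_{(\sigma,\mathrm{init})}\otimes\delta_{\nu_0\cdot\sigma}$, where $\nu_0$ is the node at time $0$. All codes on this segment are lifts. Because the code is clean, a state $(s,\nu)$ can be occupied only at the time of $\nu$. So the final state lies in $Q_1$, and hence equals $f(x)$. At the end of the segment, (2) shows that the state at time $i$ lies in $Q_{\nu_i(x)}$.

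Third, change linearly the moves constrained by $F_\gamma$, and the next-state entries at time $t-1$, to their required values. If a mixture is certain, then so is each of its terms of positive weight. Since the code is a solution following $\gamma$, the used tuples therefore have the required values already. This segment changes only unused tuples, and it ends in $F_\gamma$. ∎

*Proof of Theorem 4.4.* As before, we deform the whole solution set into one nonempty face of solutions in an enlargement.

Make $w$ clean. Add a copy $\hat\alpha$ of each $\alpha\in\Gamma$, with $\pi(\hat\alpha)=\alpha$, and give its unused tuples the entries of the corresponding tuples for $\alpha$. Move to the lift in which the tuples with state $\mathrm{init}$ write $\hat\alpha$ instead of $\alpha$. The first step now never writes a letter of $\Gamma$.

Add states $(i,u)$ for $1\le i<t$ and $u\in\Gamma^{\le n}$, and install a *reader* in their unused tuples. The reader leaves the tape unchanged, always moves right, and increments $i$. It appends the scanned symbol to $u$ if that symbol is in $\Gamma$ and $|u|<n$. On its last step it enters $f(u)$ if the updated word $u$ is decisive, and an arbitrary fixed state otherwise.

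Suppose the first step on input $x$ writes a symbol outside $\Gamma$, moves by $d$, and enters $(1,x_1)$. The cells $\le1$ then hold no letter of $\Gamma$, and the head is on cell $i+d$ at each time $i\geq1$. So the reader outputs $f(x)$ provided
$$e(x)\le\max(1,\,t-1+d).\tag{3}$$

Let $E_\alpha$ be the set of moves $d$ satisfying (3) for all $x$ beginning with $\alpha$. It contains $1$, since $t\ge n$. Let $F$ be the face on which the reader is installed and, for each $\alpha\in\Gamma$, the tuple $(\alpha,\mathrm{init})$ writes outside $\Gamma$, enters $(1,\alpha)$, and moves within $E_\alpha$. Then $F$ is a nonempty face of solutions.

The first moves of $w$ already lie in $E_\alpha$. Indeed, a run on $x$ with first move $d$ scans no cell beyond $\max(1,t-1+d)$ before time $t$. The same choices give a run on every input that agrees with $x$ on those cells, with the same final state. That prefix is therefore decisive, which is (3).

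Finally, move each $b_{(\alpha,\mathrm{init})}$ linearly to $\delta_{(1,\alpha)}$. Since $\mathrm{init}$ is never revisited, each run along this segment is either a run of the previous code or a run of the reader satisfying (3). So the segment consists of solutions, and it ends in $F$. ∎

## D Finitely Many States: Proofs

*Proof of Proposition 5.1.* Let $T_r$ be the space in question when there are $r$ hidden states. By hypothesis and Lemma 2.1, $T_0$ and $T_1$ are empty.

For $r\ge2$, exchanging two hidden states defines a linear involution $\iota$ of $W$ preserving $T_r$. In the barycentric subdivision, the simplices that are not fixed pointwise are exchanged in pairs. Hence the fixed set $T_r^\iota$ satisfies $\chi(T_r)\equiv\chi(T_r^{\iota})\pmod 2$.

A fixed code $w$ is a lift of the code $\bar w$ obtained by identifying the two states. So $w\in T_r$ if and only if $\bar w\in T_{r-1}$. The map $T_r^\iota\to T_{r-1}$ has convex fibres, and a continuous section given by dividing probability equally between the two states. It is therefore a homotopy equivalence. Thus $\chi(T_r)\equiv\chi(T_{r-1})\pmod 2$, and the claim follows by induction. ∎
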